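# A Short Proof of the IQC Bounds for Nonlinear Bode Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebbekx, Tóth and Das recently proved that *Frequency-Domain Inequalities* (FDIs) certify the steady-state quadratic performance of a nonlinear feedback system for harmonic, sinusoidal and subharmonic inputs. They assume a well-posed, stable and period-preserving loop, with a stable linear part and a nonlinearity that satisfies *Integral Quadratic Constraints* (IQCs) in steady state. In this paper, we derive their three theorems from one inequality, summed over the harmonics of a single trajectory. Transients are handled by a sliding window of one period. The proof does not use closed-loop stability, and it needs convergence to the steady state only in mean square over this window. The same window gives a proof in a few lines of their lemma that, for a period-preserving system and a nonzero periodic input, the time-domain gain tends to the steady-state gain.

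**Index Terms.** Nonlinear Bode diagram, integral quadratic constraints, periodic steady state, harmonic balance.

## I. Introduction

A Bode diagram tells the designer how strongly a *Linear Time-Invariant* (LTI) system amplifies each frequency. A nonlinear system moves power between frequencies, so a guaranteed bound must account for every harmonic that the loop creates.

Krebbekx, Tóth and Das [1] obtain such bounds for multivariable systems. Their work follows earlier results for convergent systems with sinusoidal inputs [2], and Bode diagrams computed from scaled relative graphs [3], [4]. The main result, [1, Thm. 1], states that FDIs at the multiples of a base frequency certify quadratic performance for all zero-mean inputs of that period. Two companion results, [1, Thms. 2 and 3], treat sinusoidal and subharmonic inputs. All three concern well-posed, stable, period-preserving loops that satisfy IQCs in steady state. All three proofs invoke [1, Lemma 3], which identifies the limit of the time-domain gain with the steady-state *Root Mean Square* (RMS) gain. We know of no other proof of these theorems.

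In this paper, we prove all four statements under the same or weaker assumptions. We fix one trajectory and evaluate the FDI at its Fourier coefficients. The two kinds of FDI in [1] then become one inequality, and the three theorems differ only in an index set. To reach the steady state, we integrate over a window $[t,t+T]$ of one period. The integral of a periodic signal over this window does not depend on $t$, and the contribution of a transient tends to zero.

The ingredients are classical. Combining an FDI with Parseval's identity and nonnegative weights is the standard IQC performance argument [5]. It is also the mechanism of [1], and IQCs on periodic signals were developed by Jönsson, Kao and Megretski [6]. Fourier coefficients over a sliding window come from generalized averaging [7], see also [8]. The limit argument in Lemma 2 goes back to Cauchy [9]. Our contribution is the shorter route that these tools allow:

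- *Steady States* (Section III): We prove the harmonic balance equation for the steady state, which [1] uses without proof, and give a short proof of [1, Lemma 3].
- *Performance via IQCs* (Section IV): We prove one theorem for any set of input harmonics and any trajectory whose periodic steady state satisfies the IQCs. It contains [1, Thms. 1–3].
- *Example* (Section V): We give a system that our theorem covers, but that is not period-preserving in the sense of [1].

Section II fixes the setting, and Section VI concludes.

## II. Preliminaries

### A. Notation and Conventions

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb N_+=\mathbb N\setminus\{0\}$ and $j^2=-1$. The Euclidean norm is $|\cdot|$, the conjugate transpose is $(\cdot)^*$, and $(a,b)$ is the column obtained by stacking $a$ and $b$. For a Hermitian matrix, $F\le0$ means negative semidefinite.

### B. Signals

The space $L_{2\mathrm e}$ consists of the real vector-valued signals on $[0,\infty)$ that are square integrable on bounded intervals. Signals are set to zero for $t<0$, and $\|x\|_{[a,b]}^2:=\int_a^b|x(t)|^2\,dt$.

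Given $T>0$, put $\omega_n:=2\pi n/T$. A $T$-periodic $v\in L_{2\mathrm e}$ is identified with its restriction to $[0,T]$. Its Fourier coefficients and RMS norm are
$$
\hat v_n:=\frac1T\int_0^T v(t)e^{-j\omega_nt}\,dt,\qquad \|v\|_{\mathrm{RMS}}:=\frac{\|v\|_{[0,T]}}{\sqrt T}.
$$

### C. Systems

A system $H:L_{2\mathrm e}\to L_{2\mathrm e}$ is *causal* if, for each $t$, its output on $[0,t]$ depends only on its input on $[0,t]$. Its $L_2$-gain $\gamma(H)$ is the supremum of $\|Hw\|_{L_2}/\|w\|_{L_2}$ over nonzero $w\in L_2$.

As in [1], we study the *Linear Fractional Representation* (LFR)
$$
\begin{pmatrix}z_{\mathrm d}\\ z\end{pmatrix}=\begin{pmatrix}P_{\mathrm{dd}}&P_{\mathrm{dw}}\\ P_{\mathrm{zd}}&P_{\mathrm{zw}}\end{pmatrix}\begin{pmatrix}w_{\mathrm d}\\ w\end{pmatrix},\qquad w_{\mathrm d}=\Phi z_{\mathrm d}.\tag{1}
$$
Here $z_{\mathrm d},w_{\mathrm d},z,w$ have dimensions $k,m,q,p$, and $\Phi$ is a possibly nonlinear system. The linear part lies in $RH_\infty$, the real-rational, proper and stable transfer matrices. The LFR is *well-posed* if $I-P_{\mathrm{dd}}\Phi$ has a causal inverse on $L_{2\mathrm e}$, and *stable* if $w\mapsto(z_{\mathrm d},w_{\mathrm d},z)$ has finite $L_2$-gain.

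We collect the signals as $u:=(w_{\mathrm d},w)$ and $x:=(z_{\mathrm d},w_{\mathrm d},z,w)$. Every solution of (1) then satisfies
$$
x=Gu,\qquad G:=\begin{pmatrix}P_{\mathrm{dd}}&P_{\mathrm{dw}}\\ I&0\\ P_{\mathrm{zd}}&P_{\mathrm{zw}}\\ 0&I\end{pmatrix}\in RH_\infty.\tag{2}
$$
In the time domain, $Gu=Du+h*u$, with a constant matrix $D$ and an integrable impulse response $h$ on $[0,\infty)$. Thus $G(j\nu)=D+\int_0^\infty h(r)e^{-j\nu r}dr$.

### D. Integral Quadratic Constraints

A *multiplier* is a bounded self-adjoint operator $\Pi$ on $L_2[0,T]$ that multiplies the $n$th Fourier coefficient by a Hermitian matrix $\Pi(j\omega_n)$. This is the class used in [1, Eq. (21)], where the FDIs are stated in terms of these matrices. Parseval's identity gives
$$
\sigma_\Pi(v):=\int_0^T v(t)^\top(\Pi v)(t)\,dt=T\sum_{n\in\mathbb Z}\hat v_n^*\,\Pi(j\omega_n)\,\hat v_n.\tag{3}
$$
Since $v$ and $\Pi v$ are real, the terms with indices $n$ and $-n$ are complex conjugates. They are also real, and hence equal. We say that $v$ *satisfies the IQC* of $\Pi$ if $\sigma_\Pi(v)\ge0$.

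Performance is specified by a *Quadratic Supply Rate* (QSR), that is, a constant real symmetric multiplier
$$
\Pi_{\mathrm{QSR}}=\begin{pmatrix}Q&S\\ S^\top&R\end{pmatrix}
$$
acting on $(z,w)$. No sign condition is imposed on its blocks.

## III. Steady States and the Nonlinear Bode Diagram

This section reads off two quantities from the sliding window: the Fourier coefficients of the steady state and its power. Only the first is needed for the main theorem.

### A. Period-Preserving Systems

**Definition 1.** A signal $x\in L_{2\mathrm e}$ has the *$T$-periodic steady state* $\tilde x$ if $\tilde x\in L_{2\mathrm e}$ is $T$-periodic and
$$
\|x-\tilde x\|_{[t,t+T]}\to0\quad\text{as }t\to\infty.\tag{4}
$$
We then write $\hat x_n$ for the Fourier coefficients of $\tilde x$.

The steady state is unique almost everywhere, because the difference of two candidates has a constant window norm that tends to zero.

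In [1, Def. 1], a system is *period-preserving* if its response $x$ to each $T$-periodic input in $L_{2\mathrm e}$ obeys $|x(t)-\tilde x(t)|\to0$ for some $T$-periodic function $\tilde x$. For the LFR, this is required of all loop signals.

Such an $\tilde x$ is a steady state in our sense. It is measurable, since $\tilde x(t)=\lim_{i\to\infty}x(t+iT)$. It lies in $L_{2\mathrm e}$, since $|\tilde x|\le|x|+1$ on a late window. Finally, the norm in (4) is at most $\sqrt T\sup_{s\ge t}|x(s)-\tilde x(s)|$.

**Lemma 1.** *Let $G\in RH_\infty$ and $x=Gu$. If $u$ and $x$ have $T$-periodic steady states, then $\hat x_n=G(j\omega_n)\hat u_n$ for all $n\in\mathbb Z$.*

*Proof.* For $t\in\mathbb R$, let $c_u(t):=\frac1T\int_t^{t+T}u(s)e^{-j\omega_ns}ds$, and define $c_x$ likewise. By (4) and the Cauchy–Schwarz inequality, $c_u(t)\to\hat u_n$ and $c_x(t)\to\hat x_n$ as $t\to\infty$. The function $c_u$ is also continuous and vanishes for $t\le-T$, so it is bounded. Fubini's theorem, applied to $x=Du+h*u$, gives
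$$
c_x(t)=Dc_u(t)+\int_0^\infty h(r)e^{-j\omega_nr}c_u(t-r)\,dr .
$$
Let $t\to\infty$ and use dominated convergence. ∎

Lemma 1 is the familiar harmonic balance equation. In [1, Sec. IV-A], it is built into the description of the steady-state loop. We include the proof because $u$ contains $w_{\mathrm d}$, which is periodic only in the limit.

### B. Frequency-Dependent Gain

We use the input classes of [1, Def. 2].

**Definition 2.** Let $\omega>0$. An input $w\in L_{2\mathrm e}$ is

- *harmonic* if it has period $T=2\pi/\omega$ and $\hat w_0=0$;
- *sinusoidal* if it has period $T=2\pi/\omega$ and $\hat w_n=0$ unless $|n|=1$;
- *subharmonic* if, for some $M\in\mathbb N_+$, it has period $T=2\pi M/\omega$ and $\hat w_n=0$ unless $1\le|n|\le M$.

The gain on each class is the supremum of $\|\tilde z\|_{\mathrm{RMS}}/\|w\|_{\mathrm{RMS}}$ over its nonzero members. The nonlinear Bode diagram plots these gains against $\omega$. The next lemma shows that including the transient does not change this ratio in the limit.

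**Lemma 2.** *Let $0\ne w\in L_{2\mathrm e}$ be $T$-periodic, and let $z\in L_{2\mathrm e}$ have the $T$-periodic steady state $\tilde z$. Then, with $t$ ranging over the reals,*
$$
\lim_{t\to\infty}\frac{\|z\|_{[0,t]}}{\|w\|_{[0,t]}}=\frac{\|\tilde z\|_{\mathrm{RMS}}}{\|w\|_{\mathrm{RMS}}}.\tag{5}
$$
*If $z=Hw$ for a causal system $H$, this limit is at most $\gamma(H)$.*

*Proof.* Let $f(t):=\|z\|_{[0,t]}^2-t\|\tilde z\|_{\mathrm{RMS}}^2$. By (4) and the triangle inequality,
$$
f(t+T)-f(t)=\|z\|_{[t,t+T]}^2-\|\tilde z\|_{[0,T]}^2\to0 .
$$
Given $\epsilon>0$, choose $a\ge0$ such that this increment has modulus at most $\epsilon$ for $t\ge a$. Stepping back by whole periods gives $|f(t)|\le\max_{[a,a+T]}|f|+\epsilon t/T$ for $t\ge a$. Hence $f(t)/t\to0$, that is, $\|z\|^2_{[0,t]}/t\to\|\tilde z\|^2_{\mathrm{RMS}}$. The same holds for $w$, which is its own steady state, and division gives (5).

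For causal $H$, truncating $w$ at time $t\ge T$ gives $\|z\|_{[0,t]}\le\gamma(H)\|w\|_{[0,t]}$. ∎

Together with the observation that $\tilde z\in L_{2\mathrm e}$, made before Lemma 1, this proves all of [1, Lemma 3]. The proof in [1] passes to the time scale $(\tau+\tau^2)T$ and establishes upper and lower bounds separately, using the finite gain in both. Above, the gain enters only in the last sentence, which is the standard power bound, see [10, Thm. 2].

## IV. Performance via IQCs

We first prove performance for an arbitrary set of input harmonics, and then specialize to Definition 2.

Given multipliers $\Pi_1,\dots,\Pi_N$ acting on $(z_{\mathrm d},w_{\mathrm d})$ and weights $\tau_1,\dots,\tau_N\ge0$, define
$$
\Theta:=\begin{pmatrix}\sum_{l=1}^N\tau_l\Pi_l&0\\0&-\Pi_{\mathrm{QSR}}\end{pmatrix},\qquad F(\nu):=G(j\nu)^*\,\Theta(j\nu)\,G(j\nu).\tag{6}
$$
Let $F_{\mathrm d}(\nu)$ be the upper left $m\times m$ block of $F(\nu)$. The FDIs in [1, Eqs. (22) and (23)] are exactly $F(\nu)\le0$ and $F_{\mathrm d}(\nu)\le0$.

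### A. Inputs with Prescribed Harmonics

**Theorem 1.** *Let $T>0$ and $\mathcal N\subseteq\mathbb N$, and suppose that*
$$
F(\omega_n)\le0\ \text{ for }n\in\mathcal N,\qquad F_{\mathrm d}(\omega_n)\le0\ \text{ for }n\in\mathbb N\setminus\mathcal N.\tag{7}
$$
*Let $w\in L_{2\mathrm e}$ be $T$-periodic with $\hat w_n=0$ for $n\in\mathbb N\setminus\mathcal N$. Let $x$ be a solution of (1) with a $T$-periodic steady state $\tilde x=(\tilde z_{\mathrm d},\tilde w_{\mathrm d},\tilde z,w)$. If $(\tilde z_{\mathrm d},\tilde w_{\mathrm d})$ satisfies the IQCs of $\Pi_1,\dots,\Pi_N$, then*
$$
\sigma_{\Pi_{\mathrm{QSR}}}(\tilde z,w)\ge0.\tag{8}
$$

*Proof.* The signal $u$ is part of $x$, so it has a steady state. For $n\in\mathbb N\setminus\mathcal N$, we have $\hat u_n=(\hat w_{\mathrm d,n},0)$. Lemma 1 and (7) therefore give
$$
\hat x_n^*\,\Theta(j\omega_n)\,\hat x_n=\hat u_n^*\,F(\omega_n)\,\hat u_n\le0\qquad\text{for every }n\in\mathbb N .
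$$
The terms with negative index repeat these values, so $\sigma_\Theta(\tilde x)\le0$ by (3). By the definition of $\Theta$,
$$
\sigma_{\Pi_{\mathrm{QSR}}}(\tilde z,w)\ \ge\ \sum_{l=1}^N\tau_l\,\sigma_{\Pi_l}(\tilde z_{\mathrm d},\tilde w_{\mathrm d})\ \ge\ 0.\qquad∎
$$

### B. The Harmonic, Sinusoidal and Subharmonic Gains

In [1], the nonlinearity is assumed to have a steady-state map $\tilde\Phi$ on $L_2[0,T]$, with $\tilde w_{\mathrm d}=\tilde\Phi\tilde z_{\mathrm d}$. It is further assumed that $(v,\tilde\Phi v)$ satisfies the IQCs of $\Pi_1,\dots,\Pi_N$ for every $v\in L_2[0,T]$. We abbreviate this as *the IQCs hold at period $T$*.

**Corollary 1** ([1, Thms. 1–3], without the stability assumption). *Let (1) be well-posed and period-preserving, let $\omega>0$, and let $F$ be given by (6) for some $\tau_l\ge0$.*

1. *Suppose that the IQCs hold at period $2\pi/\omega$, that $F(n\omega)\le0$ for $n\in\mathbb N_+$, and that $F_{\mathrm d}(0)\le0$. Then (8) holds for every harmonic input.*
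2. *Suppose that the IQCs hold at period $2\pi/\omega$, that $F(\omega)\le0$, and that $F_{\mathrm d}(n\omega)\le0$ for $n\in\mathbb N\setminus\{1\}$. Then (8) holds for every sinusoidal input.*
3. *Suppose that the matrix functions $\Pi_l(j\nu)$ define multipliers whose IQCs hold at each period $2\pi M/\omega$, $M\in\mathbb N_+$. Suppose also that $F\le0$ on $[0,\omega]$ and $F_{\mathrm d}\le0$ on $(\omega,\infty)$. Then (8) holds for every subharmonic input.*

*Proof.* By Section III-A, the response to each such input has a steady state. It satisfies the IQCs, by taking $v=\tilde z_{\mathrm d}$. Apply Theorem 1 with the period from Definition 2 and with $\mathcal N=\mathbb N_+$, $\mathcal N=\{1\}$ and $\mathcal N=\{1,\dots,M\}$, respectively. In the last case, $F_{\mathrm d}(0)\le0$ follows from $F(0)\le0$. ∎

For $Q=-I$, $S=0$ and $R=\gamma^2I$ with $\gamma\ge0$, inequality (8) reads $\|\tilde z\|_{\mathrm{RMS}}\le\gamma\|w\|_{\mathrm{RMS}}$. Corollary 1 thus bounds the three gains of the Bode diagram. The FDIs are those of [1], so the semidefinite programs in [1, Sec. IV-C] apply unchanged.

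### C. Comparison with the Earlier Proof

The proof of [1, Thm. 1] passes through three equivalences. The FDIs become an inequality for Fourier sums over all admissible signals, then an inequality for operators in the time domain, and then an S-procedure inequality. The argument is adapted twice to obtain [1, Thms. 2 and 3]. The proof of Theorem 1 rests on the same use of Parseval's identity, but needs one implication for one signal and covers the three cases at once.

The treatment of transients is also lighter. The longest argument in [1] is the proof of its Lemma 3. The theorems need from that lemma only that the steady state is square integrable, which follows from $|\tilde x|\le|x|+1$. This is why closed-loop stability can be dropped. The rest of that lemma is replaced by the single increment estimate in Lemma 2. Our Lemma 1 has no counterpart in the proof in [1], since it justifies a step that is taken as given there.

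## V. Example: A Discontinuous Nonlinearity

Convergence in mean square over a period is the kind obtained from incremental IQCs in [6]. As noted in [1, Secs. III-A and IV-C], extra smoothness is needed to upgrade it to pointwise convergence. The following example shows that the two notions differ within the class (1).

### A. System Definition

Let $z_{\mathrm d}=\frac1{s+1}w$ and $z=w_{\mathrm d}=\phi(z_{\mathrm d})$, where $\phi(v)=v$ for $|v|\ge1$ and $\phi(v)=0$ otherwise. This LFR is well-posed and stable.

It is not period-preserving. The input $w(t)=2\cos t-2\sin t$ gives $z_{\mathrm d}(t)=2\cos t-2e^{-t}$, so there are times $t_i\to\infty$ with $z_{\mathrm d}(t_i)=1$. For large $i$,
$$
z_{\mathrm d}(t_i-2\pi)=1-2e^{-t_i}(e^{2\pi}-1)\in(0,1).
$$
Hence $z(t_i)-z(t_i-2\pi)=1$, which rules out $|z(t)-\tilde z(t)|\to0$ for any $2\pi$-periodic $\tilde z$.

### B. Performance Analysis

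Every $T$-periodic $w\in L_{2\mathrm e}$ nevertheless produces a steady state in the sense of Definition 1. Indeed, $z_{\mathrm d}(t)=\tilde z_{\mathrm d}(t)-\tilde z_{\mathrm d}(0)e^{-t}$, where $\tilde z_{\mathrm d}$ is the continuous $T$-periodic solution of $\dot v+v=w$. For fixed $t$, the sequence $z_{\mathrm d}(t+iT)$ is monotone in $i$, and $\phi$ has one-sided limits everywhere. Thus $w_{\mathrm d}(t+iT)$ converges boundedly to a $T$-periodic limit $\tilde w_{\mathrm d}(t)$ with $|\tilde w_{\mathrm d}|\le|\tilde z_{\mathrm d}|$. Dominated convergence gives (4), since each window lies within two consecutive periods.

The steady state satisfies the IQC of $\Pi_1=\operatorname{diag}(1,-1)$. With $\tau_1=1$ and $\Pi_{\mathrm{QSR}}=\operatorname{diag}(-1,\gamma^2)$, we find
$$
F(\nu)=\operatorname{diag}\Big(0,\ \frac1{1+\nu^2}-\gamma^2\Big).
$$
Theorem 1 with $\mathcal N=\mathbb N_+$ therefore bounds the harmonic gain at $\omega$ by $(1+\omega^2)^{-1/2}$.

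## VI. Conclusion

The harmonic, sinusoidal and subharmonic performance theorems of [1] are three choices of an index set in one inequality. Besides the FDIs, that inequality needs a stable linear part and a trajectory whose periodic steady state satisfies the IQCs. A sliding window of one period supplies both the harmonic balance equation and the link between time-domain and RMS gains. As in [1], the existence of the steady state is an assumption that must be checked separately.

## Declaration of AI Use

The proofs and text of this paper were produced by an AI system (Claude).
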